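# Derivative-based Global Sensitivity Measures and Their Characterization by Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint differentiation returns the gradient of a model for the price of a few runs. Derivative-based global sensitivity measures (DGSM) can therefore be estimated for all $d$ inputs at a cost independent of $d$. We determine how far this advantage extends. Consider any measure obtained by averaging a locally Lipschitz functional of the model over lines parallel to an input axis. We prove that either it is a uniform limit of DGSM and its cost is bounded in $d$, or its cost at accuracy $\varepsilon$ is of exact order $d/\varepsilon^2$. The lower bound holds for adaptive algorithms that see derivatives of every order, and for smooth models whose derivative norms are bounded independently of $d$. Total Sobol' variances and Morris measures with a fixed step are of the second kind. Even separating total indices near 0 from total indices near 1 takes at least $d$ evaluations.

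**Keywords:** Global sensitivity analysis; Derivative-based measures; Sobol' indices; Morris method; Adjoint differentiation; Query complexity

## 1 Introduction

Global sensitivity analysis asks which uncertain inputs of a model matter for its output. The usual answer is given by the total Sobol' indices $S_i^{tot}$ [1, 2]. Their standard estimator needs $d+1$ model runs per sample point [3], which is often too many when the number $d$ of inputs is large.

DGSM replace the finite differences of the Morris method [4] by derivatives. The adjoint method gives all $d$ derivatives at a fixed multiple of the cost of one run [5]. Sobol' and Kucherenko [6] bounded $S_i^{tot}$ from above by a DGSM. Their bound was extended by Lamboni *et al* [7], Roustant *et al* [8] and Heredia *et al* [9]. Kucherenko and Song [10] added lower bounds, and proposed the resulting interval as an inexpensive substitute for $S_i^{tot}$. Sharper lower bounds were later obtained from Poincaré chaos expansions [11, 12].

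The cost count in [10] contains an asymmetry. With $N$ sample points and an adjoint code, the upper bounds cost $6N$ runs and the lower bounds cost $N(2d+6)$. Could a better formula, or an adaptive algorithm, give reliable two-sided information without the factor $d$? More generally, which sensitivity measures does an adjoint code make cheap? The works above analyse particular inequalities and estimators, and we know of no earlier answer to either question.

We answer both. A total-effect measure has dimension-free cost exactly when it is a limit of DGSM. For every other such measure, treating the inputs one at a time is optimal up to a constant (Theorem 1). Moreover, no method using fewer than $d$ evaluations can guarantee two-sided bounds on all $S_i^{tot}$ with a fixed ratio (Theorem 3).

The proofs use three ideas from other fields. The hard models adapt the random partitions of Kindler *et al* [13]. The information estimate follows Barnes *et al* [14]. The link between additivity and integral functionals is classical, see Marcus and Mizel [15]. We prove the versions that we need.

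Section 2 defines the measures and their cost. Sections 3 and 4 treat uniform inputs and other random inputs. Section 5 applies the results to measures in current use, and Section 6 concludes.

## 2 Sobol' indices and other total-effect measures

Let $f$ be defined on $H^d=[0,1]^d$, with variance $D$. Write $f(\mathbf x)=f(x_i,\mathbf z)$, where $\mathbf z$ collects the inputs other than $x_i$. Then $S_i^{tot}=D_i^{tot}/D$, where

$$D_i^{tot}=\int\Big[\int_0^1 f(t,\mathbf z)^2dt-\Big(\int_0^1 f(t,\mathbf z)\,dt\Big)^2\Big]d\mathbf z .$$

We replace the variance in brackets by a general functional. Let $\|u\|=\max(\sup|u|,\sup|u'|)$, and let $\psi:C^1[0,1]\to\mathbb R$ satisfy, for some $K\ge1$,

$$|\psi(u)-\psi(v)|\le K(1+\|u\|+\|v\|)^K\|u-v\|. \tag{1}$$

The **total-effect measure** defined by $\psi$ is

$$I_i(f)=\int_{H^{d-1}}\psi\big(f(\cdot,\mathbf z)\big)\,d\mathbf z .$$

By a **DGSM** we mean a measure of the form

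$$J_i(f)=\int_{H^d}\Phi\big(x_i,f(\mathbf x),\partial_if(\mathbf x)\big)\,d\mathbf x ,$$

where $\Phi$ is measurable, has polynomial growth and does not depend on $d$. This includes the measures $\mu_i,\nu_i,w_i^{(m)},\varsigma_i$ of [10].

Put $\Delta_v\psi(u)=\psi(u+v)-\psi(u)$. We call $\psi$ **local** if

$$\Delta_v\Delta_w\psi(u)=0 \tag{2}$$

for all $u,v,w\in C^1[0,1]$ such that $v=0$ on $[t_*,1]$ and $w=0$ on $[0,t_*]$ for some $t_*\in(0,1)$.

For a sequence $B=(B_r)_{r\ge1}$, let $\mathcal F_d(B)$ be the set of $f\in C^\infty(H^d)$ with

$$\|\partial^\gamma f\|_{L_r}\le B_r\qquad\text{for all integers } r\ge1\text{ and all multi-indices }|\gamma|\le r .$$

Since $\sup|v|\le\int_0^1(|v|+|v'|)$, every moment of $\|f(\cdot,\mathbf z)\|_{C^2}$ is bounded on this class, uniformly in $d$ and $i$.

An **evaluation** returns $f$ and $\nabla f$ exactly at one point. Algorithms may be randomized and adaptive. The **cost** $N_\psi(\varepsilon,d,B)$ is the least $N$ for which some algorithm, using at most $N$ evaluations, returns $\hat I_1,\dots,\hat I_d$ with

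$$\mathbb E\big(\hat I_i-I_i(f)\big)^2\le\varepsilon^2\qquad\text{for all } i\text{ and all } f\in\mathcal F_d(B).$$

We take $0<\varepsilon\le1$. All lower bounds below remain true if an evaluation returns every partial derivative of every order. The positive constants $c,C$ may change from line to line and never depend on $d$ or $\varepsilon$.

## 3 Uniformly distributed variables

**Theorem 1.** *Let $\psi$ satisfy (1). The following are equivalent.*

*(a) $\psi$ is local.*

*(b) There are DGSM $J^{(n)}$ such that, for every $B$, $J_i^{(n)}(f)\to I_i(f)$ uniformly in $d$, $i$ and $f\in\mathcal F_d(B)$.*

*(c) $\sup_d N_\psi(\varepsilon,d,B)<\infty$ for all $\varepsilon$ and $B$.*

*(d) $\liminf_{d\to\infty}N_\psi(\varepsilon,d,B)/d=0$ for all $\varepsilon$ and $B$.*

*If they fail, there is a sequence $B$ such that*

$$c\,\frac d{\varepsilon^2}\le N_\psi(\varepsilon,d,B)\le C\,\frac d{\varepsilon^2}\qquad\text{whenever }\varepsilon\le c\text{ and } d\ge C\log(1/\varepsilon). \tag{3}$$

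The proof is completed in Section 3.4.

### 3.1 Models that reveal one bit per evaluation

We build a model from bumps with disjoint supports and unknown signs. A bump on each box of a regular grid would not work: with transition layers of fixed width, the product bumps have exponentially small total $L_2$ mass. We use random bumps shaped by a product likelihood instead, as in [13].

Fix the following data, independently of $d$:

- a point $t_*\in(0,1)$, a function $u\in C^\infty[0,1]$, and numbers $\alpha>0$, $\beta\in\mathbb R$;
- a smooth $g$ on $[0,1]$, positive off $t_*$ and proportional to $e^{-1/|t-t_*|}$ near $t_*$;
- a smooth $\chi$ on $[0,\infty)$, zero on some interval $[0,2c_0]$ and constant for large arguments;
- a function $\omega\in C_c^\infty(\mathbb R)$ equal to 1 on $u([0,1])$;
- a number $q>0$ such that $\pi_1:=q\,g^\alpha e^{\beta u}<1$ on $[0,1]$.

Put $\pi_0=1-\pi_1$, $g_1=g$ and $g_0=(\pi_0e^{-\beta u})^{1/\alpha}$. Then

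$$q^a g_a^\alpha e^{\beta u}=\pi_a,\qquad a=0,1. \tag{4}$$

Choose three smooth cutoffs with values in $[0,1]$:

- $\tilde\chi$ is 0 on $[0,c_0]$ and 1 on $[2c_0,\infty)$;
- $\tilde\omega$ has compact support and is 1 on $\operatorname{supp}\omega$;
- $\kappa$ is 1 on $[0,1]$ and 0 on $[3/2,\infty)$.

Take $R>0$ with $\tilde\omega(V+u)\equiv0$ for $|V|>R$. Let $\Lambda=4(R+\sup|u|)$, and let $P$ be smooth and $\Lambda$-periodic with $P(y)=y$ for $|y|\le\Lambda/4$.

The remaining parameters are $\lambda\in(0,1]$, $U\in[0,\Lambda)$ and $\theta\in[-1,1]^d$. The constants in this subsection do not depend on them.

The **cells** $p=(\mathbf a,T,W)$ are the points of a Poisson process on $\{0,1\}^d\times(0,\infty)\times(U+\Lambda\mathbb Z)$ with intensity

$$\lambda\,q^{a_1+\dots+a_d}\,T^{-\alpha-1}e^{-\beta W}dT .$$

Each cell carries independent signs $\xi_p,s_{p1},\dots,s_{pd}\in\{-1,1\}$, with $\mathbb E\xi_p=0$ and $\mathbb Es_{pj}=\theta_j$. Define

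$$Y_p=T\prod_jg_{a_j}(x_j),\qquad Z_p=W+\sum_ju(x_j),\qquad \sigma_p=\xi_p\prod_{j:\,a_j=1,\ x_j>t_*}s_{pj},$$

and put $\varphi_p=\chi(Y_p)\omega(Z_p)$ and $\tilde\varphi_p=\tilde\chi(Y_p)\tilde\omega(Z_p)$. The model is

$$f(\mathbf x)=P\Big(U+\sum_ju(x_j)\Big)+\kappa\Big(\sum_p\tilde\varphi_p(\mathbf x)\Big)\sum_p\sigma_p(\mathbf x)\varphi_p(\mathbf x). \tag{5}$$

A cell contributes only if $T$ is bounded below and $|W|$ is bounded above, so almost surely the sums are finite.

**Lemma 1.** *The function $f$ is smooth. Given the cells, but not their signs, each point $\mathbf x$ can be assigned at most one cell $p(\mathbf x)$ so that $f$ and all its derivatives at $\mathbf x$ are determined by the bit $\sigma_{p(\mathbf x)}(\mathbf x)$.*

*Proof.* On $\operatorname{supp}\varphi_p$ we have $Y_p>0$, so $x_j\ne t_*$ whenever $a_j=1$. Hence $\sigma_p$ is locally constant there, and $f$ is smooth. Also $\tilde\varphi_p=1$ there. If $\mathbf x$ lies in two supports, the factor $\kappa$ therefore vanishes near $\mathbf x$. Otherwise at most one term of the last sum in (5) is nonzero near $\mathbf x$. ∎

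Now fix $i$ and the line $\{(t,\mathbf z):0\le t\le1\}$. We ignore the null set of $\mathbf z$ with a coordinate equal to $t_*$. Put

$$T'=T\prod_{j\ne i}g_{a_j}(z_j),\qquad V=W+\sum_{j\ne i}u(z_j).$$

By (4), the intensity of $(\mathbf a,T',V)$ is

$$\lambda\,q^{a_i}\prod_{j\ne i}\pi_{a_j}(z_j)\;(T')^{-\alpha-1}e^{-\beta V}dT',\qquad V\in U+\sum_{j\ne i}u(z_j)+\Lambda\mathbb Z. \tag{6}$$

Call a cell **near** the line if $T'\ge c_0/\max(\sup g_0,\sup g_1)$ and $|V|\le R$. For every other cell, $\varphi_p$ and $\tilde\varphi_p$ vanish around the line.

Since $\pi_0+\pi_1=1$, the number of near cells is Poisson with mean at most $C\lambda$. Given their number, these cells are independent and identically distributed. For each of them, $T'$ has a fixed Pareto law and $\mathbb P(a_j=1)=\pi_1(z_j)$ for $j\ne i$.

**Lemma 2.** *Let $|\gamma|\le r$. Given that $n$ cells are near the line, the $k$-th moment of the maximum of $|\partial^\gamma f(t,\mathbf z)|$, taken over $t$ and over all signs, is at most $C_{r,k}(1+n)^{k(r+1)}$.*

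*Proof.* The functions $y\mapsto\chi(e^y)$ and $y\mapsto\tilde\chi(e^y)$ have bounded derivatives of every order, and so does $\log g_0$. Moreover,

$$|(\log g)^{(l)}|\le C_l(1+|\log g|)^{l+1}.$$

Wherever a derivative of $\varphi_p$ or $\tilde\varphi_p$ is nonzero on the line, $g_{a_i}(t)\ge c_0/T'$. By the chain rule, their derivatives of orders $\gamma'\le\gamma$ are thus bounded by $C_rL_p^{2r}$, where

$$L_p=1+\log_+T'+\sum_{j\ne i,\ \gamma_j>0}a_j|\log g(z_j)| .$$

It follows from (5) that

$$|\partial^\gamma f(t,\mathbf z)|\le C_r\Big(1+\sum_{p\text{ near}}L_p^{2r}\Big)^{r+1}.$$

Every moment of $L_p$ is bounded uniformly in $d$ and $\mathbf z$. Indeed, $\log_+T'$ has an exponential tail, the sum has at most $r$ terms, and $\pi_1|\log g|^k$ is bounded for each $k$. ∎

**Lemma 3.** *Let $A(\mathbf z)$ depend only on $\mathbf z$ and on the near cells with their signs, and suppose $\mathbb EA(\mathbf z)^4\le M^4$. Then*

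$$\operatorname{Var}\int A(\mathbf z)\,d\mathbf z\le CM^2e^{-cd}. \tag{7}$$

*Consequently $\operatorname{Var}I_i(f)\le Ce^{-cd}$, and there is a sequence $B$ with $\mathbb P(f\notin\mathcal F_d(B))\le e^{-cd}$ for all $d$.*

*Proof.* Let $\rho(\mathbf z,\mathbf z')$ be the mean number of cells near both lines. For each $\mathbf a$, bound its contribution by the geometric mean of the two masses given by (6). This yields

$$\rho(\mathbf z,\mathbf z')\le C\prod_{j\ne i}\sum_{a=0}^1\sqrt{\pi_a(z_j)\pi_a(z_j')} .$$

Hence $\iint\rho\le C\varrho^{\,d-1}$ with $\varrho=(\int\sqrt{\pi_0})^2+(\int\sqrt{\pi_1})^2$. Since $\pi_1$ is not constant, $\varrho<1$.

In $A(\mathbf z')$, replace the process of common cells and their signs by an independent copy. The result has the same law and is independent of $A(\mathbf z)$. It differs from $A(\mathbf z')$ with probability at most $2\rho$. Hölder's inequality gives

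$$|\operatorname{Cov}(A(\mathbf z),A(\mathbf z'))|\le2M^2\sqrt{2\rho(\mathbf z,\mathbf z')},$$

and integration proves (7).

By (1) and Lemma 2, (7) applies to $\psi(f(\cdot,\mathbf z))$ and to $\int_0^1|\partial^\gamma f(t,\mathbf z)|^rdt$. Thus, for $|\gamma|\le r$,

$$\mathbb P\big(\|\partial^\gamma f\|_{L_r}^r>C_r+b_r\big)\le C_re^{-cd}/b_r^2,$$

with $c$ independent of $r$. There are at most $(d+1)^r$ such $\gamma$. Choose $b_r$ so large that $C_r(d+1)^re^{-cd/2}\le2^{-r}b_r^2$ for all $d$, and sum over $r$. ∎

### 3.2 Lower bounds on the cost

**Theorem 2.** *If $\psi$ is not local, the lower bound in (3) holds for some $B$.*

*Proof.* We tune (5) so that $I_i(f)$ determines $\theta_i$, and then bound what $N$ bits can say about $\theta$.

*Step 1: choice of the data.* Take $u,v,w,t_*$ violating (2). By continuity and density, we may assume that the functions are smooth and that $v,w$ vanish near $t_*$. Write $v=v_1-v_2$ with nonnegative functions of the same kind. The identity

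$$\Delta_v\psi(u)=\Delta_{v_1}\psi(u-v_2)-\Delta_{v_2}\psi(u-v_2)$$

lets us assume $v\ge0$, and likewise $w\ge0$. After replacing $(u,v,w)$ by $(u+\frac{v+w}2,\frac v2,\frac w2)$, we have

$$\Gamma(u,v,w):=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\psi(u+\sigma v+\sigma'w)\ne0 .$$

Let $h$ have the properties required of $g$, with $h\ge1$ on the supports of $v$ and $w$. Let $\chi_1$ be smooth, with $\chi_1=0$ on $[0,1/2]$ and $\chi_1(y)=y$ for $y\ge1$. For $\tau>0$ set

$$g=v+w+\tau h,\qquad \chi(y)=\tau\chi_1(y/\tau)\quad(y\le\sup g),$$

and continue $\chi$ smoothly so that it is eventually constant. Then $\chi(g)=v+w+\tau\chi_1(h)$.

Fix $\omega$ and the cutoffs. Split $\chi(Tg)\,\omega(V+u)$ into its parts $\phi^-$ and $\phi^+$ to the left and right of $t_*$, and put

$$G(T,V)=\Gamma(V+u,\phi^-,\phi^+).$$

As $\tau\to0$, $G(1,0)\to\Gamma(u,v,w)$. Fix $\tau$ with $G(1,0)\ne0$.

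The function $G$ is continuous and vanishes for small $T$ and for $|V|>R$. As in Lemma 2, it is $O((1+\log_+T)^C)$. So $G\,T^{-2}dT\,dV$ is a finite nonzero signed measure. By the Weierstrass theorem in the bounded variables $1/T$ and $e^{-V}$, there are integers $\alpha\ge1$ and $\beta\ge0$ with

$$Q:=\iint G(T,V)\,T^{-\alpha-1}e^{-\beta V}dT\,dV\ne0 .$$

We use these $\alpha,\beta$ and any admissible $q$.

*Step 2: the measure determines $\theta_i$.* Consider a line in direction $i$. To the left of $t_*$, $\sigma_p$ is a uniform sign independent of $s_{pi}$, because of the factor $\xi_p$. At $t_*$ it is multiplied by $s_{pi}$ if $a_i=1$, and is unchanged otherwise. Therefore $\mathbb EI_i(f)=m(\theta_i)$, with the same function $m$ for all $i$.

Condition on the number $n$ of near cells. The mean of $\psi(f(\cdot,\mathbf z))$ is then a polynomial in $\theta_i$. Its derivative is at most $n\,\mathbb E\max_{\text{signs}}|\psi|\le C(1+n)^C$ in absolute value, by Lemma 2. So $n=0$ contributes nothing to $m'$, and all $n\ge2$ together contribute $O(\lambda^2)$.

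If $n=1$, the factor $\kappa$ equals 1 on the line, and the first term of (5) equals $V+u(t)$. If $a_i=0$, nothing depends on $\theta_i$. If $a_i=1$, the left and right signs equal $(\sigma,\sigma')$ with probability $(1+\theta_i\sigma\sigma')/4$, so the derivative is $G(T',V)$. By (6),

$$m'(\theta_i)=\lambda q\,Q_d(U)+O(\lambda^2),\qquad Q_d(U)=\int\sum_Ve^{-\beta V}\int G(T,V)\,T^{-\alpha-1}dT\,d\mathbf z,$$

where $V$ runs over the lattice in (6). The remainder is uniform in $d$, $U$ and $\theta_i$.

The average of $Q_d(U)$ over $U\in[0,\Lambda)$ is $Q/\Lambda$. For each $d$, choose $U$ with $|Q_d(U)|\ge|Q|/\Lambda$. A sufficiently small $\lambda$, independent of $d$, now gives $|m'|\ge c$ on $[-1,1]$.

Take $B$ from Lemma 3, and an algorithm with $N$ evaluations and error at most $\varepsilon$ on $\mathcal F_d(B)$. Restrict $\theta$ to $[-\frac12,\frac12]^d$, and let $\hat\theta_i\in[-\frac12,\frac12]$ minimize $|m(\hat\theta_i)-\hat I_i|$. Then $|\hat\theta_i-\theta_i|\le\min(1,C|\hat I_i-m(\theta_i)|)$. Lemma 3 gives

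$$\mathbb E(\hat\theta_i-\theta_i)^2\le C(\varepsilon^2+e^{-cd})\qquad\text{for all } i\text{ and }\theta. \tag{8}$$

*Step 3: information in the evaluations.* Condition on the cells and on the random seed of the algorithm. Their law does not involve $\theta$. By Lemma 1, the run is determined by a string $\zeta$ of $N$ bits, padded with constants where needed.

Each bit depends on the signs of one cell, and that cell is determined by the earlier bits. The event that $\zeta$ occurs is therefore an intersection $\bigcap_pE_p(\zeta)$, where $E_p$ concerns only the signs of $p$. Put $b_{pi}=\mathbb E[s_{pi}-\theta_i\mid E_p]$. Differentiating $\mathbb P(\zeta)=\prod_p\mathbb P(E_p)$ gives

$$\frac{\partial}{\partial\theta_i}\log\mathbb P(\zeta)=\frac{\sum_pb_{pi}}{1-\theta_i^2}.$$

As the bits are revealed, the $b_{pi}$ evolve as martingales starting at 0, and at each step only those of one cell move. Hence $\mathbb E\,b_{pi}b_{p'i}=0$ for $p\ne p'$.

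For fixed $\zeta$ and $\mathbf b_p=(b_{pi})_i$, Jensen's inequality and Hoeffding's lemma give

$$e^{|\mathbf b_p|^2}\le\mathbb E\big[e^{\mathbf b_p\cdot(\mathbf s_p-\theta)}\mid E_p\big]\le e^{|\mathbf b_p|^2/2}/\mathbb P(E_p).$$

Thus $\sum_p|\mathbf b_p|^2\le2\log(1/\mathbb P(\zeta))$. The entropy of $\zeta$ is at most $N\log2$. So the Fisher informations $\mathcal J_i=\mathbb E(\partial_{\theta_i}\log\mathbb P(\zeta))^2$ satisfy

$$\sum_i\mathcal J_i\le\tfrac{16}9\cdot2N\log2\le3N. \tag{9}$$

*Step 4: conclusion.* Give the $\theta_i$ independent priors with density $2\cos^2(\pi\theta_i)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. For an observation with finitely many values and smooth positive probabilities, the van Trees inequality [16] states that every estimator satisfies

$$\mathbb E(\hat\theta_i-\theta_i)^2\ge(\mathbb E\mathcal J_i+4\pi^2)^{-1}.$$

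We apply it given the cells, the seed and the other $\theta_j$, and remove the conditioning by Jensen's inequality. By (9), some $i$ has $\mathbb E\mathcal J_i\le3N/d$. Together with (8),

$$(3N/d+4\pi^2)^{-1}\le C(\varepsilon^2+e^{-cd}).$$

For $\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$, this gives $N\ge cd/\varepsilon^2$. ∎

For Sobol' indices, even very rough information has linear cost.

**Theorem 3.** *There is an absolute constant $D_*>0$ such that, for each $\delta\in(0,\frac12)$, the following holds for some $B$ and all large $d$. Consider the models $f\in\mathcal F_d(B)$ with $|f|\le1$, $D\ge D_*$ and*

$$S_i^{tot}\in[0,\delta]\cup[1-\delta,1]\qquad\text{for all } i .$$

*An algorithm that finds the set $\{i:S_i^{tot}\ge1-\delta\}$ with probability at least $2/3$, for every such model, needs at least $d$ evaluations.*

*Proof.* In (5) take $u=0$, $\beta=U=0$, $\alpha=\lambda=1$, $t_*=\frac12$ and $\theta\in\{-1,1\}^d$. Fix $\omega$, the cutoffs and a nonzero $\chi$ with $0\le\chi\le1$ once and for all. For a small $\eta>0$, take $q=1-\eta$ and $0\le g\le1$, with $g=1$ outside the window $|t-\frac12|<\eta$. The first term of (5) vanishes, only cells with $W=0$ contribute, and $|f|\le1$.

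At a point $\mathbf x$ with no coordinate equal to $\frac12$, the pairs $(\mathbf a,Y_p)$ have intensity $\prod_j\pi_{a_j}(x_j)\,Y^{-2}dY$. Hence $\mathbb Ef(\mathbf x)^2=m_0$ for an absolute constant $m_0>0$. Also $\mathbb Ef(\mathbf x)=0$.

Fix $i$. If $f(0,\mathbf z)\ne0$, exactly one cell has $\varphi_p(0,\mathbf z)\ne0$. Let $A_i(\mathbf z)=f(0,\mathbf z)^2$ if that cell has $a_i=1$, and let $A_i(\mathbf z)=0$ in all other cases. The same intensity gives $\mathbb EA_i(\mathbf z)=qm_0$.

Outside the window, each $\varphi_p$ and $\tilde\varphi_p$ is constant along the line. There $f(\cdot,\mathbf z)$ agrees with a function that is constant on each half of $[0,1]$. That function has variance $A_i(\mathbf z)$ if $\theta_i=-1$, and variance 0 if $\theta_i=1$. The window changes the variance by at most $10\eta$.

By Lemma 3 and Chebyshev's inequality, with probability $1-O(de^{-cd})$ we have $f\in\mathcal F_d(B)$, and all the integrals $\int f$, $\int f^2$, $\int A_i$ are within $\eta$ of their means. For small $\eta$ this implies $D\ge D_*:=m_0/2$ and

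$$\big|S_i^{tot}-\mathbf 1_{\{\theta_i=-1\}}\big|\le\delta\qquad\text{for all } i .$$

Let $\theta$ be uniform on $\{-1,1\}^d$. For large $d$, the algorithm recovers $\theta$ with probability above $1/2$. Given the cells and the seed, Lemma 1 leaves it at most $2^N$ possible outputs. So this probability is at most $2^{N-d}$, and $N\ge d$. ∎

Bounds $LB_i\le S_i^{tot}\le UB_i$ identify the set in Theorem 3 as soon as every interval has width below $1-2\delta$. They also identify it if $UB_i\le\rho\,LB_i$ for all $i$ and $\delta<1/(\rho+1)$. Thus fewer than $d$ evaluations can guarantee neither a fixed width below 1 nor a fixed ratio.

### 3.3 Upper bounds on the cost

Let $h=1/n$ and $t_k=kh$ for $0\le k\le n$. A **spline** is the $C^1$ piecewise cubic determined by its **jets**, that is, its values and slopes, at these nodes. We use two elementary facts.

- If all nodal values and slopes are at most $M$ in absolute value, and adjacent values differ by at most $Mh$, the spline has norm at most $CM$.
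- The spline $\mathcal H_nu$ with the jets of $u$ satisfies $\|u-\mathcal H_nu\|\le Ch\|u\|_{C^2}$.

**Theorem 4.** *If $\psi$ is local, there are measurable functions $\Phi_n$ with $|\Phi_n(t,y,y')|\le Cn(1+|y|+|y'|)^{K+1}$ such that, for all $u\in C^2[0,1]$,*

$$\Big|\psi(u)-\int_0^1\Phi_n\big(t,u(t),u'(t)\big)dt\Big|\le\frac Cn\,(1+\|u\|_{C^2})^{K+1}. \tag{10}$$

*Proof.* For a spline $s$, let $s^{[k]}$ have the jets of $s$ at nodes $0,\dots,k$ and the jet $(s(t_k),0)$ at all later nodes. Put

$$A_1(s)=\psi(s^{[1]}),\qquad A_k(s)=\psi(s^{[k]})-\psi(s^{[k-1]})\quad(k\ge2),$$

so that $\psi(s)=\sum_{k=1}^nA_k(s)$.

The difference $s^{[k]}-s^{[k-1]}$ vanishes on $[0,t_{k-1}]$. Changing the jets of $s$ at nodes up to $k-2$ adds to both splines the same function, which vanishes on $[t_{k-1},1]$. By (2), $A_k(s)$ therefore depends only on the jets at nodes $k-1$ and $k$.

For $t\in[t_{k-1},t_k)$, define $\Phi_n(t,y,y')=nA_k(\ell)$, where $\ell$ is affine with value $y$ at $t$ and slope $y'$. The growth bound follows from (1).

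Let $M=1+\|u\|_{C^2}$ and $s=\mathcal H_nu$. For each $k$, let $\ell_k$ be the tangent to $u$ at an arbitrary point of $[t_{k-1},t_k)$. It suffices to prove

$$\sum_kA_k(\ell_k)-\psi(s)=O(M^{K+1}h), \tag{11}$$

because averaging over the points of tangency and using (1) then gives (10).

Let $s_k$ be $s$ with its jets at nodes $k-1,k$ replaced by those of $\ell_k$. Since $A_k(\ell_k)=A_k(s_k)$, the left side of (11) equals

$$\sum_{k\ge1}\big[\psi(s_k^{[k]})-\psi(s^{[k]})\big]-\sum_{k\ge2}\big[\psi(s_k^{[k-1]})-\psi(s^{[k-1]})\big].$$

Each of these sums has the form $\sum_k\Delta_{e_k}\psi(b_k)$, with $b_k=s^{[k]}$ or $b_k=s^{[k-1]}$. The spline $e_k$ has zero jets at nodes up to $k-2$ and a constant jet $(\eta_k,0)$ from node $k+1$ on. Its nodal values are $O(Mh^2)$ and its nodal slopes are $O(Mh)$.

Restrict $k$ to one residue class modulo 5. The intervals on which the $e_k$ are nonconstant are then disjoint, so any sum of them has norm $O(Mh)$. Let $b$ have the jets of $b_k$ at nodes $k-2,\dots,k+2$, for each $k$ in the class, and those of $u$ at the remaining nodes. Its nodal values are within $O(Mh)$ of those of $u$, so $\|b\|=O(M)$.

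Put $c_k=b+\sum_{l>k}e_l$, where $l$ runs over the class. The splines $c_k$ and $b_k$ have the same jets at nodes $k-2,\dots,k+2$. Hence $c_k-b_k=v+w$, where $v$ vanishes on $[t_{k-2},1]$ and $w$ vanishes on $[0,t_{k+2}]$. Either term is zero if there are no further nodes on its side.

Now apply (2) to the pair $v,e_k$ and to the pair $e_k-\eta_k,w$. Viewing $\eta_k$ as a constant function, we get

$$\Delta_{e_k}\psi(c_k)-\Delta_{e_k}\psi(b_k)=\Delta_w\Delta_{e_k}\psi(b_k)=\Delta_w\Delta_{\eta_k}\psi(b_k)=O(M^{K+1}h^2).$$

The terms with base $c_k$ telescope:

$$\sum_k\Delta_{e_k}\psi(c_k)=\psi\Big(b+\sum_ke_k\Big)-\psi(b)=O(M^{K+1}h).$$

Adding the five classes proves (11). ∎

**Theorem 5.** *For every $\psi$ satisfying (1) and every $B$, we have $N_\psi(\varepsilon,d,B)\le Cd/\varepsilon^2$.*

*Proof.* Apply multilevel Monte Carlo [17] to each input separately. For uniform $\mathbf z$, let $X_l=\psi(\mathcal H_{2^l}f(\cdot,\mathbf z))$ and $X_{-1}=0$. By (1),

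$$|\mathbb EX_l-I_i|\le C2^{-l},\qquad\mathbb E(X_l-X_{l-1})^2\le C4^{-l}.$$

One sample of $X_l-X_{l-1}$ takes $2^l+1$ evaluations. For each $l$ with $2^l\le C'/\varepsilon$, average $\lceil C'\varepsilon^{-2}2^{-3l/2}\rceil$ independent samples, and add the averages. For large $C'$, the mean square error is at most $\varepsilon^2$. The cost is $O(\varepsilon^{-2})$ per input. ∎

### 3.4 Computational costs

*Proof of Theorem 1.* Integrating (10) over $\mathbf z$ shows that (a) implies (b). One evaluation at a uniform point gives an unbiased sample of a DGSM for all inputs at once, with variance bounded uniformly in $d$. Hence (b) implies (c), which clearly implies (d). By Theorem 2, (d) implies (a). Theorems 2 and 5 give (3). ∎

Quantitatively, a DGSM costs $O(\varepsilon^{-2})$ evaluations. Any local measure costs $O(\varepsilon^{-4})$, since $\Phi_n$ has bias $O(1/n)$ and variance $O(n^2)$. Every other measure has cost of order $d\varepsilon^{-2}$. No intermediate dependence on $d$, such as $\log d$ or $\sqrt d$, occurs in the worst case.

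## 4 Other random variables

Let the inputs be independent, with distribution functions $F_i\in C^\infty(\mathbb R)$ whose derivatives of each order are bounded uniformly in $i$. Standard normal inputs are an example. Define the model classes using $L_r$ norms for this product law.

**Theorem 6.** *For these inputs, Theorem 3 and the estimate (3) for $D_i^{tot}$ remain valid.*

*Proof.* For $f\in\mathcal F_d(B)$, put $\tilde f(\mathbf x)=f(F_1(x_1),\dots,F_d(x_d))$. It has the same $D$ and $D_i^{tot}$ as $f$. By the chain rule, it lies in a class whose bounds do not depend on $d$, and its derivatives at a point are determined by those of $f$ at one point. So the lower bounds transfer.

For the upper bound, average Jansen's statistic $\frac12(\tilde f(x_i,\mathbf z)-\tilde f(x_i',\mathbf z))^2$, where $x_i'$ is an independent copy of $x_i$ [3]. It is unbiased, and its variance is bounded on the whole class. ∎

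## 5 Test cases

Theorem 1 reduces the classification of a measure to checking (2). Below, $v$ and $w$ are nonzero, nonnegative and supported on opposite sides of $t_*$.

**Example 1.** For $D_i^{tot}$ we have $\psi(u)=\int u^2-(\int u)^2$, and

$$\Delta_v\Delta_w\psi=-2\int v\int w\ne0 .$$

Jansen's estimator, which uses no derivatives, is therefore optimal up to a constant even when all derivatives are free.

**Example 2.** The absolute Morris measure with step $h\in(0,1)$ has

$$\psi(u)=\frac1{h(1-h)}\int_0^{1-h}|u(t+h)-u(t)|\,dt .$$

Let $v$ be a narrow bump inside $(0,1-h)$, and let $w$ be its translate by $h$. Then $\Delta_v\Delta_w\psi(0)=-2\int v/(h(1-h))\ne0$. The cost is of order $d/\varepsilon^2$ for every fixed $h$. The limit as $h\to0$, namely $\mu_i=\int|\partial_if|$, costs $O(\varepsilon^{-2})$.

**Example 3.** The two lower bounds of [10] fall on opposite sides. The expression squared in the numerator of LB2 is, after integration by parts,

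$$\int\big(f(1,\mathbf z)-f(\mathbf x)\big)d\mathbf x-w_i^{(m+1)}=\int(x_i-x_i^{m+1})\,\partial_if\,d\mathbf x .$$

This is a DGSM and needs no boundary evaluations. The integral squared in the numerator of LB1 corresponds to

$$\psi(u)=\big(u(1)-u(0)\big)\Big(u(1)+u(0)-2\int u\Big).$$

If $v(0)=0$ and $w(1)=1$, then $\Delta_v\Delta_w\psi=-2\int v\ne0$. This integral has the same order of cost as $D_i^{tot}$ itself.

## 6 Conclusions

Among total-effect measures, adjoint gradients remove the dependence on dimension for DGSM and their limits, and for nothing else. For the remaining measures, derivatives of any order save at most a constant factor over treating the inputs one at a time. In particular, no refinement of the derivative-based inequalities can give uniformly informative two-sided bounds on $S_i^{tot}$ at sublinear cost.

These are worst-case statements. The hard models have interactions of high order, so the results are compatible with the good performance of DGSM bounds on models with weak interactions. They show that a guarantee of such performance needs an assumption beyond bounds on the $L_r$ norms of derivatives. We do not know whether the same alternative holds when the derivatives are bounded in the supremum norm uniformly in $d$.
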